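# A Short Proof and a Correction for Layered Graph Models of Hop Constrained Connected Facility Location

Claude

*Autonomous unpublished manuscript*

In the *Hop Constrained Connected Facility Location* problem (HC ConFL), customers are assigned to open facilities, and a tree joins each open facility to a root by at most $H$ edges. All costs are non-negative. Ljubić and Gollowitzer (2013) reformulate the problem on layered graphs. Their main theoretical claim is that the reformulations are exact, and that their customer-cut model has the same LP bound whether the whole graph or only its core is layered.

We study both parts of this claim through a single formula for the cost of a solution. The formula gives a short proof of exactness in full generality. The equality of LP bounds, however, is false as stated: for every $H\ge 2$ it fails on an instance with two customers. We prove the inequality that does hold and show that the two bounds differ by a factor of at most $H$. We then restore equality for all instances by adding one node per non-root facility to the smaller graph. The repaired model leaves the assignment graph unlayered and needs no additional variables.

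*Keywords:* Connected facility location; Hop constraints; Layered graphs; Steiner arborescences; LP-relaxations

---

## 1. Introduction

An access network serves its customers through facilities that are linked to a central node. Limiting the number of links between this node and a facility limits the exposure to failures. A *layered graph* enforces such a limit by keeping one copy of each node for each possible depth. This can make a model large, so it matters which parts of the network have to be copied.

**Problem Definition** We consider the rooted version of the problem.

**Definition 1** (HC ConFL). An instance consists of a simple undirected graph $G$ on *core nodes* $S$ and *customers* $R$, a set of *facilities* $F\subseteq S$, a *root* $r\in F$ and an integer $H\ge1$. The edges are *core edges* $E_S$ within $S$ and *assignment edges* $E_R$ between $F$ and $R$. Edges have costs $c_{ij}\ge 0$, and facilities have opening costs $f_j\ge0$.

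A solution opens a set of facilities containing $r$ and assigns each customer to an adjacent open facility. It also selects a tree of core edges in which each open facility is at most $H$ edges from $r$. The total opening, assignment and tree cost is to be minimized.

We assume that $R\neq\emptyset$ and that a solution exists. If there is no solution, all models below are infeasible as well.

**Our Contribution** We refer to Ljubić and Gollowitzer (2013) as [LG]. Statements and their numbers are taken from the authors' manuscript, the only version we have examined. Its main result has two parts.

- *Exactness* ([LG], Lemmas 2, 4 and 5). HC ConFL can be solved as directed connected facility location (ConFL) on either of two layered graphs, $LG_{x,z}$ and $LG_x$. It can also be solved as a Steiner arborescence problem on a third graph, $LG_{sa}$. We prove these statements together in Lemma 2.
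- *Equal LP bounds* ([LG], Lemma 9). The cut models $CUT^R_{x,z}$ and $CUT^R_x$ on the first two graphs are claimed to have the same LP value. **We do not prove this statement, because it is false** for every $H\ge2$ (Lemma 4). Lemma 3 proves its valid half. It also proves the full equality with $CUT^R_x$ replaced by a model $CUT_+$ that has the same number of variables.

The simplification rests on one observation. In all these graphs, the paths from the root to a customer represent the same walks of $G$. The models differ only in which walks share an opening cost. Once this is written as a formula, we need no shifting of subtrees between levels, no separate argument for each graph and no recursive maps between LP-solutions.

Section 2 reviews related work. Section 3 defines the models and proves exactness, and Section 4 compares their LP bounds. The counterexamples are verified in the Appendix.

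## 2. Literature Review

**Connected facility location** Gollowitzer and Ljubić (2011) compare formulations of ConFL, among them the customer-cut model used here. They also describe how splitting each facility turns its opening cost into an arc cost. A reduction to the Steiner arborescence problem appears already in Tomazic and Ljubić (2008). Our repaired graph applies this idea, and it is a small modification of the graph $LG_{sa}$ of [LG]. Leitner et al. (2018) study the ConFL polytope, and Bley et al. (2013) model a survivable version of HC ConFL. We know of no earlier correction of Lemma 9 of [LG], and of no other treatment of it beyond the authors' own.

**Trees with hop constraints** Gouveia (1998) develops hop-indexed flow models for spanning and Steiner trees. Gouveia et al. (2011) show that the hop constrained spanning tree problem is a Steiner problem on a layered graph, which is the prototype of the exactness result. Passing between cuts, flows and paths is a standard technique, and we claim no novelty for it. Surveys of the resulting models are given by Dahl et al. (2006) and Gouveia et al. (2019).

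## 3. ILP Formulations for HC ConFL

### 3.1. Four Layered Graphs

Let $F'=F\setminus\{r\}$. All four graphs contain the customers and the same *layered core*. Its nodes are

- the root, $r=(r,0)$,
- the pairs $(i,p)$ with $i\in S\setminus\{r\}$ and $1\le p<H$, and
- the pairs $(j,H)$ with $j\in F'$.

There is an arc from $(i,p-1)$ to $(j,p)$, of cost $c_{ij}$, whenever both nodes exist and $\{i,j\}\in E_S$.

Customers are attached to nodes that we call *sites*. The root is its own site. The sites of a facility $j\in F'$ depend on the graph:

| Graph | Sites $t$ of $j$ | Opening cost $g_t$ | Changes to the layered core |
|---|---|---|---|
| $LG_{x,z}$ | $(j,1),\dots,(j,H)$ | $f_j$ | none |
| $LG_x$ | $(j,H)$ | $f_j$ | new arcs $(j,p)\to(j,H)$ of cost $0$, for $1\le p<H$ |
| $LG_{sa}$ | $(j,H)$ | $0$ | as in $LG_x$, with $f_j$ added to the cost of every arc entering $(j,H)$ |
| $LG_+$ | a new node $j^+$ | $0$ | new arcs $(j,p)\to j^+$ of cost $f_j$, for $1\le p\le H$ |

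For every $jk\in E_R$ and every site $t$ of $j$ there is an *assignment arc* $tk$ of cost $c_{jk}$. All four graphs are acyclic. The first three are those of [LG], and $LG_+$ is the repair.

A *layered solution* is an arborescence rooted at $r$ that contains all customers, together with a set of open sites that includes $r$ and the parent of every customer. Finding a cheapest one is directed ConFL on $LG_{x,z}$ and $LG_x$. On $LG_{sa}$ and $LG_+$ it is the Steiner arborescence problem, up to the constant $f_r$.

We use a variable $y_e$ for each arc $e$ and a variable $z_t$ for each site $t\ne r$. With $\delta^-(W)$ denoting the set of arcs entering a node set $W$, the customer-cut model is

$$\min\; f_r+\sum_e c_ey_e+\sum_{t\ne r} g_tz_t$$

$$y(\delta^-(W))\ge 1\qquad\text{for all node sets } W \text{ with } r\notin W,\ W\cap R\ne\emptyset, \tag{1}$$

$$y_{tk}\le z_t\qquad\text{for all assignment arcs } tk \text{ with } t\ne r, \tag{2}$$

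with all variables binary. In the LP-relaxation they range over $[0,1]$.

On the four graphs this gives the models $CUT^R_{x,z}$, $CUT^R_x$, $CUT_{sa}$ and $CUT_+$, respectively. In the last two we have $g=0$, so $z$ and (2) are dropped. Thus $CUT_+$ has $|F'|$ more arc variables than $CUT^R_x$ and $|F'|$ fewer site variables.

The *assignment equations* $y(\delta^-(\{k\}))=1$, $k\in R$, are included in $CUT_{sa}$ in [LG]. Our proofs apply to each model with or without them.

### 3.2. A Common Cost Formula

A *route* is a walk $r=i_0,i_1,\dots,i_p$ along core edges, of length $0\le p\le H$, that never returns to $r$ and ends at a facility. It is a route *for* customer $k$ if $i_pk\in E_R$.

In each of the four graphs, the $r$–$k$ paths correspond bijectively to the routes for $k$. The path visits $(i_0,0),\dots,(i_p,p)$, moves to the site of $i_p$ if it is not already at one, and then takes the assignment arc to $k$.

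A *routing* $\lambda$ gives each customer $k$ a probability distribution $\lambda_k$ on the routes for $k$. It is *pure* if each $\lambda_k$ is concentrated on one route. The *load* of a set $Q$ of routes is

$$\mu(Q)=\max_{k\in R}\lambda_k(Q).$$

Let $Q^p_{ij}$ be the set of routes whose $p$-th step goes from $i$ to $j$, and let $Q_j$ be the set of routes ending at $j$.

For $j\in F'$, each route in $Q_j$ incurs the cost $f_j$ at exactly one site or arc. Grouping the routes by this site or arc partitions $Q_j$ into *classes*:

| Model $M$ | Partition $\Pi_M(j)$ of $Q_j$ |
|---|---|
| $CUT^R_x$ | a single class |
| $CUT^R_{x,z}$ and $CUT_+$ | by length |
| $CUT_{sa}$ | by length, with routes of length $H$ further divided by their last step |

Define

$$\Phi_M(\lambda)=f_r+\sum_{i,j,p}c_{ij}\,\mu(Q^p_{ij})+\sum_{jk\in E_R}c_{jk}\,\lambda_k(Q_j)+\sum_{j\in F'}f_j\sum_{Q\in\Pi_M(j)}\mu(Q), \tag{3}$$

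where the first sum runs over the arcs $(i,p-1)\to(j,p)$ of the layered core. Only the last term depends on $M$.

We use one classical fact, which is the max-flow min-cut theorem combined with path decomposition (Ford and Fulkerson 1962). *If every $r$–$k$ cut in a digraph with capacities $y\ge0$ has capacity at least $1$, then some probability distribution on $r$–$k$ paths uses each arc $e$ with probability at most $y_e$.*

**Lemma 1.** *Let $M$ be one of the four models. Every routing $\lambda$ yields an LP-solution of cost $\Phi_M(\lambda)$, and every LP-solution costs at least $\Phi_M(\lambda)$ for some routing $\lambda$. The same holds for pure routings and integer solutions. In particular, the LP value of $M$ is*

$$v_{LP}(M)=\min_\lambda\Phi_M(\lambda).$$

*Proof.* Given $\lambda$, let $\varphi_k(e)$ be the probability that the path of customer $k$ uses arc $e$. Set

$$y^\lambda_e=\max_k\varphi_k(e),\qquad z^\lambda_t=\max_k\varphi_k(tk),$$

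where $\varphi_k(tk)=0$ if there is no such arc. Every $r$–$k$ path enters each set $W$ with $k\in W$ and $r\notin W$, so (1) holds. Only paths to $k$ use arcs entering $k$, and each uses exactly one. This gives (2) and the assignment equations.

The variable of a core arc equals $\mu(Q^p_{ij})$. The variables of the assignment arcs for $jk$ sum to $\lambda_k(Q_j)$. The variable that carries $f_j$ for a class $Q$ equals $\mu(Q)$. Hence the cost is (3). If $\lambda$ is pure, the solution is integer.

Conversely, let $(y,z)$ be feasible. By (1) and the fact above, there is a routing with $\varphi_k\le y$ for all $k$. If $y$ is integer, keeping a single path for each customer preserves this inequality and makes the routing pure. Then $y^\lambda\le y$, and $z^\lambda\le z$ by (2). Since costs are non-negative, $(y,z)$ costs at least $\Phi_M(\lambda)$. □

### 3.3. Exactness

**Lemma 2.** *On each of the four graphs, HC ConFL solutions, layered solutions and integer solutions of the cut model can be transformed into one another without increasing the cost. Hence the three optimal values coincide, and optimal solutions are transformed into optimal solutions of the same cost.*

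*Proof.* Given an HC ConFL solution, route each customer along the tree path to its facility. Each non-root node of the tree has one depth and one parent. The corresponding layered paths therefore form an arborescence, in which we open the root and the parents of the customers. This layered solution pays exactly once for each edge and each facility that the customers use. Apart from $f_r$, it pays for nothing else.

The incidence vector of a layered solution is an integer solution of the same cost.

Given an integer solution, take the pure routing $\lambda$ from Lemma 1. Open $r$ and the ends of the chosen routes, and assign each customer to the end of its route. In the union of these routes, every open facility is within distance $H$ of $r$. A breadth-first search tree of the union preserves these distances, so we obtain an HC ConFL solution. Each of its edges and open facilities is paid for at least once in $\Phi_M(\lambda)$. □

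## 4. Polyhedral Comparison

By Lemma 1, comparing LP bounds amounts to comparing partitions.

**Lemma 3.** *For every instance,*

$$v_{LP}(CUT^R_x)\;\le\; v_{LP}(CUT^R_{x,z})\;=\;v_{LP}(CUT_+)\;\le\; v_{LP}(CUT_{sa}), \tag{4}$$

*and $v_{LP}(CUT^R_{x,z})\le H\cdot v_{LP}(CUT^R_x)$. The first inequality in (4) is an equality if, for each $j\in F'$ with $f_j>0$, all routes ending at $j$ have the same length. This covers the case $H=1$ and the case of zero opening costs.*

*Proof.* The models $CUT^R_{x,z}$ and $CUT_+$ have the same partitions, so they have the same function (3).

Since $\mu(Q\cup Q')\le\mu(Q)+\mu(Q')$, refining a partition cannot decrease (3). This proves both inequalities in (4).

Partitioning $Q_j$ by length gives at most $H$ classes, each of load at most $\mu(Q_j)$. This proves the bound with factor $H$. If only one length occurs, the term of $j$ does not change at all. □

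Equality can fail in both inequalities of (4).

**Lemma 4.** *For every $H\ge2$ there are instances $I_1$ and $I_2$, each with two customers and all costs in $\{0,1\}$, such that:*

1. *On $I_1$, $v_{LP}(CUT^R_x)\le 3/2$ and $v_{LP}(CUT^R_{x,z})\ge2$.*
2. *On $I_2$, $v_{LP}(CUT^R_{x,z})\le 3/2$ and $v_{LP}(CUT_{sa})\ge2$.*

Part 1 disproves Lemma 9 of [LG]. In that instance, two customers each send half a unit to the same facility $j$, along routes of different lengths. The model $CUT^R_x$ charges $f_j/2$ for this, whereas $CUT^R_{x,z}$ charges $f_j$. Part 2 shows that $CUT_{sa}$ cannot take the place of $CUT_+$ in the equality in (4).

## 5. Conclusions

The four cut models minimize the same expression over the same routings, and differ only in how they partition the routes ending at each facility. A tree uses at most one route per facility, so all four models are exact. A fractional solution may use several, so for $H\ge2$ the LP bounds can differ.

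The modeling conclusion of [LG] survives in a corrected form. The bound of $CUT^R_{x,z}$ is attained without layering the assignment graph if opening costs are charged separately for each level, as in $CUT_+$. The optimal integer values reported in [LG] are not affected by the correction.

## Appendix

*Proof of Lemma 4.* The construction adapts the familiar half-integral solution of vertex cover on a triangle.

In both instances, a path of $H-2$ core edges of cost $0$ joins $r$ to a node $s$, with $s=r$ if $H=2$. The facilities are $r,a,b,j$. We set $f_j=1$ and all other opening costs to $0$. Customer $k_1$ is adjacent to $a$ and $j$, and customer $k_2$ is adjacent to $b$ and $j$, all at cost $0$. The table lists the remaining core edges and four routes, each written from $s$ onwards.

| | Edges of cost 1 | Edges of cost 0 | $A$ | $A'$ | $B$ | $B'$ |
|---|---|---|---|---|---|---|
| $I_1$ | $sj,\ sw$ | $ja,\ wb,\ wj$ | $s,j,a$ | $s,j$ | $s,w,b$ | $s,w,j$ |
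| $I_2$ | $su,\ sw$ | $ua,\ uj,\ wb,\ wj$ | $s,u,a$ | $s,u,j$ | $s,w,b$ | $s,w,j$ |

The facilities $a,b,j$ are at distance at least $H-1$ from $r$. A walk that repeats a node can be shortened by at least two edges, so every route to one of them is a simple path. It takes at most two steps after $s$. Thus the routes for $k_1$ are exactly $A,A',B'$, and the routes for $k_2$ are exactly $B,B',A'$.

The routes $A,A'$ share one edge of cost $1$ as their step number $H-1$, and the routes $B,B'$ share the other. Moreover, $Q_j=\{A',B'\}$.

If $A'$ and $B'$ lie in the same class of $\Pi_M(j)$, then

$$\Phi_M(\lambda)=\mu(\{A,A'\})+\mu(\{B,B'\})+\mu(\{A',B'\}).$$

Let $k_1$ use $A$ and $B'$, and let $k_2$ use $B$ and $A'$, each with probability $1/2$. All three loads equal $1/2$, so $v_{LP}(M)\le3/2$.

If $A'$ and $B'$ lie in different classes, then every routing satisfies

$$\begin{aligned}\Phi_M(\lambda)&=\mu(\{A,A'\})+\mu(\{B'\})+\mu(\{B,B'\})+\mu(\{A'\})\\&\ge\lambda_{k_1}(\{A,A',B'\})+\lambda_{k_2}(\{B,B',A'\})=2.\end{aligned}$$

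In $I_1$, the routes $A'$ and $B'$ have different lengths. They share a class in $CUT^R_x$ but not in $CUT^R_{x,z}$. In $I_2$, both have length $H$, but their last steps differ. They share a class in $CUT^R_{x,z}$ but not in $CUT_{sa}$. □

**Observation 1.** For $H=2$, part 1 can be checked directly from (1) and (2), without Lemma 1.

In $CUT^R_x$, give value $1/2$ to the three site variables, to the four assignment arcs and to the arcs

$$r\to(j,1),\quad r\to(w,1),\quad (j,1)\to(a,2),\quad (j,1)\to(j,2),\quad (w,1)\to(b,2),\quad (w,1)\to(j,2).$$

Set all other variables to $0$. Each customer is reached by two arc-disjoint paths of capacity $1/2$, so this solution is feasible. Its cost is $3/2$.

In $CUT^R_{x,z}$, apply (1) to the sets

$$\{k_1,(a,1),(a,2),(j,1)\}\quad\text{and}\quad\{k_2,(a,1),(b,1),(b,2),(w,1),(j,2)\}.$$

Exactly two arcs enter each set, and with (2) we obtain

$$y_{r,(j,1)}+z_{(j,2)}\ge1,\qquad y_{r,(w,1)}+z_{(j,1)}\ge1. \tag{5}$$

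The left-hand sides add up to the objective function, which is therefore at least $2$.

This also locates the error in the second half of the proof of Lemma 9 in [LG]. The map used there keeps the values of the core arcs, and it sends the solution above to $z_{(j,1)}=1/2$ and $z_{(j,2)}=0$. The image violates the first inequality in (5), so the map does not preserve a unit flow to $k_1$.
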